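# Condensation in Coordinate Descent for Median Regression With Many Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

We determine what one sweep of exact coordinate descent, the basic operation of the QICD algorithm of Peng and Wang (2015), computes for median regression when $p\gg n$ and the penalty is small. The covariates are independent standard normal, and a fixed number of relevant ones are visited first. The errors have a bounded, continuous, positive and symmetric density. We take $p/n\to\infty$, $\log p\le n^{1/200}$ and $\lambda=\theta/(2\sqrt n)$ with $\theta\ge0$ fixed. The limiting distribution of the residuals then has an atom at zero, whose mass is explicit and does not depend on the error law. Without a penalty, the mass is exactly one half. The squared estimation error converges to a finite constant, the same for every such growth rate of $p$. An implementation that rounds residuals below a fixed tolerance to zero between sweeps never moves again, with probability tending to one. For integrable errors and a small tolerance, the point where it stops is not stationary. A covariate with a small fixed nonzero coefficient is missed if it is visited last.

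**Key Words:** Coordinate descent; Critical mass; Implicit regularization; Keller–Segel equation; Median regression; Overparameterization.

## 1. INTRODUCTION

We consider penalized median regression with $n$ observations and $p\gg n$ covariates. Minimizing the absolute loss plus a weighted Lasso penalty over one coefficient requires only a weighted median. Wu and Lange (2008) used this fact for the Lasso. Peng and Wang (2015) combined it with a majorization step to obtain the QICD algorithm for SCAD and MCP penalized quantile regression.

Such algorithms can stall on particular datasets (Li and Arce 2004). The convergence theorem for QICD excludes this by assuming the regularity condition of Tseng (2001), as does the recent theorem of Naik and Kundu (2026). Neither result says what the algorithm returns on typical data with $p\gg n$.

Experiments suggest that something systematic happens when the penalty is small. Kim and Basu (2025) found that the computed regularization path stops changing as $\lambda$ decreases. Naik and Kundu (2026) found that the unpenalized algorithm stays far from an exact fit even when one exists, and that its test error hardly changes when the number of covariates is quadrupled. The statistical theory of Belloni and Chernozhukov (2011) and Wang, Wu, and Li (2012) concerns minimizers at larger penalties. The algorithmic guarantees of Zhao, Liu, and Zhang (2018) and Tan, Wang, and Zhou (2022) concern smooth or smoothed losses, also at larger penalties.

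In this article, we find the exact limit of the first sweep for an independent Gaussian design with symmetric errors, when $p/n\to\infty$ and $\lambda=\theta/(2\sqrt n)$. Under the conditions of Section 2, a proportion

$$\kappa(\theta)=\frac12\left\{1+\theta^2-\frac{\theta\,\phi(\theta)}{1-\Phi(\theta)}\right\}\tag{1}$$

of the residuals collapses to zero, and the others stop moving. Here $\phi$ and $\Phi$ are the standard normal density and distribution function. We call this *condensation*. Since $\kappa(0)=1/2$, the unpenalized sweep asymptotically interpolates exactly half of the observations.

Condensation has two opposite effects. It limits overfitting: the estimation error stays bounded as irrelevant covariates are added, with no penalty and no moment condition. It also blocks further progress, including the entry of a relevant covariate that is visited late.

Deriving a deterministic limit for an algorithm driven by fresh Gaussian vectors is a familiar strategy in online learning (e.g., Wang, Mattingly, and Lu 2017). Here, however, the step size is set by the roughly $\sqrt n$ residuals nearest to zero, and we must follow the dynamics into a singularity. The limit is an integral form of the boundary Keller–Segel equation of Calvez, Meunier, and Voituriez (2010), who identified its critical mass. Baker, Hambly, and Jettkant (2025) studied the corresponding reflected diffusions and their breakdown. Quantization of the collapsing mass is known for the planar Keller–Segel system (Suzuki 2005). Our proofs do not use these results. To our knowledge, the connection with coordinate descent and its consequences are new.

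Section 2 gives the model and the algorithm. Section 3 describes the limit. Section 4 states the theory, and Section 5 gives examples. The proofs are in the Appendices.

## 2. PENALIZED MEDIAN REGRESSION

Let $\mathbf x_i=(1,x_{i1},\ldots,x_{ip})^T$. The objective is

$$Q(\boldsymbol\beta)=\frac1{2n}\sum_{i=1}^n|Y_i-\mathbf x_i^T\boldsymbol\beta|+\sum_{j=1}^pp_\lambda(|\beta_j|),$$

where $p_\lambda$ is the Lasso, SCAD or MCP penalty and $p_0\equiv0$. QICD applies cyclic coordinate descent to a sequence of convex surrogates

$$\frac1{2n}\sum_{i=1}^n|Y_i-\mathbf x_i^T\boldsymbol\beta|+\sum_{j=1}^p\lambda_j|\beta_j|,\qquad 0\le\lambda_j\le\lambda .\tag{2}$$

The weight $\lambda_j$ is the right derivative of $p_\lambda$ at the current $|\beta_j|$. From the initial value $\boldsymbol\beta=\mathbf0$, all weights equal $\lambda$.

We write $\widehat{\boldsymbol\beta}$ for the result of the first sweep, which minimizes (2) exactly over $\beta_0,\beta_1,\ldots,\beta_p$ in turn. Ties are resolved by taking the smallest minimizer. The residuals are $\hat r_i=Y_i-\mathbf x_i^T\widehat{\boldsymbol\beta}$. We use the following conditions.

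**(C1)** $Y_i=\mathbf x_i^T\boldsymbol\beta^*+\epsilon_i$, where the $x_{ij}$, $j\ge1$, are independent $N(0,1)$. The integer $s$ and the values $\beta_0^*,\ldots,\beta_s^*$ are fixed, and $\beta_j^*=0$ for $j>s$.

**(C2)** The $\epsilon_i$ are iid and independent of the covariates. Their density $f$ is bounded, continuous, positive and symmetric about zero.

**(C3)** $\lambda=\theta/(2\sqrt n)$ for a fixed $\theta\ge0$, and $\log p\le n^{1/200}$.

Condition (C3) places $\lambda$ below the level $\sqrt{\log p/n}$ used in selection theory. It describes the lower part of a regularization path, including its unpenalized end.

## 3. THE DYNAMICS OF A SWEEP

### 3.1 THE CRITICAL PROPORTION

Let $r^0\in\mathbf R^n$ be the residual vector after $\beta_0,\ldots,\beta_s$ have been updated. Let $a_k$ be column $s+k$ of the design, and put $t_k=\widehat\beta_{s+k}$. Then

$$t_k\in\arg\min_y\left\{\|r^{k-1}-ya_k\|_1+\theta\sqrt n\,|y|\right\},\qquad r^k=r^{k-1}-t_ka_k.\tag{3}$$

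With $\operatorname{sgn}(0)=1$, define

$$z_k=\frac{a_k^T\operatorname{sgn}(r^{k-1})}{\sqrt n},\qquad R_k=\frac{\|r^k\|_1-\|r^{k-1}\|_1}{n}+\frac{t_kz_k}{\sqrt n}.$$

The $z_k$ are iid $N(0,1)$. The quantity $R_k\ge0$ is the overshoot of the residuals that change sign. Let $S(z)=\operatorname{sgn}(z)(|z|-\theta)_+$ and $Z\sim N(0,1)$, and put

$$c_1=E\{ZS(Z)\},\qquad c_2=E\{S(Z)^2\},\qquad \kappa=c_2/(2c_1).$$

Evaluating the integrals gives (1). Since $S(z)^2\le zS(z)$, we have $0<\kappa\le1/2$.

The following heuristic explains the constant. If the loss is nearly quadratic along $a_k$, then $t_k\approx hS(z_k)$ for some scale $h$. A step pushes each residual toward zero by $c_1h/\sqrt n$ on average. The overshoot gives back $c_2h/(2\sqrt n)$ per observation. A cluster of residuals around zero receives only its own share of the push, but it bears all of the overshoot. It therefore contracts when its share of the sample exceeds $\kappa$, and spreads when its share is smaller.

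### 3.2 THE LIMITING EQUATION

We measure time by the accumulated variance $v=\sum t_k^2$, and write $D(v)$ for the accumulated push. Formally, the density $\varrho$ of the absolute residuals solves

$$\partial_v\varrho=\tfrac12\,\partial_x^2\varrho+D'(v)\,\partial_x\varrho,\qquad D'(v)=\varrho(v,0)/(2\kappa),$$

with no flux at $x=0$. This is the boundary Keller–Segel equation at $1/\kappa$ times its critical mass.

We work with an integral form, of the kind used for Brownian first-passage problems (Peskir 2002). Let $\phi_v$ be the $N(0,v)$ density. The equation requires $D(0)=0$ and, for almost every $v$,

$$D'(v)=\frac1\kappa E\,\phi_v\big(|\epsilon|-D(v)\big)+\int_0^v\frac{D(v)-D(u)}{v-u}\,\phi_{v-u}\big(D(v)-D(u)\big)D'(u)\,du.\tag{4}$$

Let $V_*$ be the supremum of those $T$ for which (4) has a nondecreasing Lipschitz solution on $[0,T]$. We show that this solution is unique, that $0<V_*<\infty$, and that $D_*=D(V_*-)$ is finite. We also show that

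$$\mu_*\big((x,\infty)\big)=P\big(|\epsilon|-D_*+\sqrt{V_*}\,Z>x\big)+\kappa\int_0^{V_*}\phi_{V_*-u}\big(x+D_*-D(u)\big)\,dD(u),\quad x>0,\tag{5}$$

defines a probability measure $\mu_*$ on $[0,\infty)$. Here $Z$ is independent of $\epsilon$.

## 4. CONDENSATION THEORY

Conditions (C1)–(C3) are assumed in the lemmas. Put

$$\ell=20\log(np),\qquad w=\lfloor n^{1/25}\rfloor,\qquad m=w^4,$$

so that $\ell=O(w^{1/8})$. We divide the steps $k>m$ into consecutive *windows* of length $w$. Lemmas 2, 3 and 5 hold for large $n$ on an event $\mathcal E_n$, defined in Appendix A, whose probability tends to one. Their error terms are uniform over steps and windows.

Lemma 1 describes the starting point of (3).

**Lemma 1.** We have $\max_{j\le s}|\widehat\beta_j-\beta_j^*|=O_P(n^{-1/2})$. The empirical law of the $|r_i^0|$ converges weakly, in probability, to the law of $|\epsilon|$. There are constants $c,C>0$ such that, with probability tending to one,

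$$cnx\le\#\{i:|r_i^0|\le x\}\le Cnx\qquad\text{for all } n^{-2/3}\le x\le1.$$

Lemma 2 justifies the quadratic approximation throughout the sweep, however small the steps become. Let $V_k=\sum_{l\le k}t_l^2$.

**Lemma 2.** We have $V_m=o(1)$. Each window has a scale $h>0$ such that, for every $k$ in the window,

$$t_k=h\{S(z_k)+O(w^{-1/2})\},\qquad R_k=\frac h{\sqrt n}\left\{\frac{S(z_k)^2}2+o(1)\right\},\qquad t_k^2\le\frac{C\ell V_k}{w^2}.$$

Set $D_k=0$ for $k\le m$. For $k>m$, set $D_k-D_{k-1}=c_1h/\sqrt n$, where $h$ is the scale of the window containing $k$. Lemma 3 gives a closed equation for the transform

$$M_\alpha(k)=n^{-1}\sum_{i=1}^ne^{-\alpha|r_i^k|}.$$

Let $\mathcal A$ consist of the positive rationals and the rational multiples of $\sqrt{-1}$.

**Lemma 3.** The sum $D_k+V_k$ is bounded by a constant. The increments $\Delta D$ and $\Delta V$ over a window are $o(1)$. For each fixed $\alpha\in\mathcal A$, the oscillation of $M_\alpha$ over a window, or over the first $m$ steps, is $o(1)$. Its increment over a window is

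$$\Delta M_\alpha=\alpha(M_\alpha-\kappa)\,\Delta D+\tfrac12\alpha^2M_\alpha\,\Delta V+o(\Delta D+\Delta V).\tag{6}$$

Lemma 4 is deterministic. It shows that the atom at zero in a limit of (6) has only two possible sizes.

**Lemma 4.** Let $\mu$ be a probability measure on $[0,\infty)$, and let $\nu$ be a probability measure on $\mathbf R$ without atoms. Let $v\ge0$ be bounded and nondecreasing on $(0,D)$, where $0\le D<\infty$. Suppose that, for all imaginary $\alpha$,

$$\int e^{-\alpha x}d\mu=\int e^{-\alpha x}d\nu-\kappa\alpha\int_0^De^{\alpha y+\alpha^2v(y)/2}\,dy.\tag{7}$$

Then $\mu(\{0\})=\kappa$ if $D>0$ and $y^2/v(y)\to\infty$ as $y\downarrow0$. Otherwise $\mu(\{0\})=0$.

Lemma 5 shows that the sweep cannot slow down before a positive proportion of the residuals has gathered at zero. Define the smoothed count

$$N_k(\sigma)=2\sum_{i=1}^n\phi(r_i^k/\sigma).$$

**Lemma 5.** There is a constant $\eta>0$ with the following property. For every $\sigma_0>0$ there is $B<\infty$ such that, if $N_k(\sigma_0)\le\eta n$ for all $k\le k_n$, then every window starting by step $k_n$ has $h\ge1/(B\sqrt n)$.

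These lemmas give the main result.

**Theorem 1.** (Condensation) Assume (C1)–(C3).

1. If $p/n\to\infty$, the empirical law of $|\hat r_1|,\ldots,|\hat r_n|$ converges weakly, in probability, to $\mu_*$. This measure has no atom in $(0,\infty)$, and
$$\mu_*(\{0\})=\kappa(\theta).$$
In particular, $n^{-1}\#\{i:|\hat r_i|\le\delta_n\}\to\kappa(\theta)$ in probability if $\delta_n\to0$ slowly enough.

2. If $p/n\to\infty$, then $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2^2\to V_*\in(0,\infty)$ in probability. For every $\alpha>0$ with $Ee^{-\alpha|\epsilon|}>\kappa$,
$$\alpha D_*+\frac{\alpha^2}2V_*\le\log\frac{1-\kappa}{Ee^{-\alpha|\epsilon|}-\kappa}.\tag{8}$$

3. If $p=O(n)$, then $n^{-1}\#\{i:|\hat r_i|\le\delta_n\}\to0$ in probability for every $\delta_n\to0$.

Part 2 also applies to any initial segment of $k_n\le p$ covariates with $k_n/n\to\infty$. Hence $\sum_{j>k_n}\widehat\beta_j^2\to0$ in probability. All later covariates together have a negligible effect on the estimate.

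We next consider what happens after the first sweep. For a tolerance $\delta>0$, let $Y_i^\delta=\mathbf x_i^T\widehat{\boldsymbol\beta}$ if $|\hat r_i|\le\delta$, and $Y_i^\delta=Y_i$ otherwise. Replacing $Y$ by $Y^\delta$ amounts to rounding small residuals to zero.

**Theorem 2.** (Termination) Assume (C1)–(C3) and $p/n\to\infty$.

1. Fix $\delta>0$. With probability tending to one, $\widehat{\boldsymbol\beta}$ is a strict coordinate-wise minimum of every function (2) formed with $Y^\delta$. Thus, after this rounding, no later sweep or reweighting of QICD changes the estimate.

2. If $E|\epsilon|<\infty$, then $\inf Q\to0$ in probability, whereas $P\{Q(\widehat{\boldsymbol\beta})\ge c\}\to1$ for some $c>0$. For every sufficiently small fixed $\delta$, with probability tending to one, $\widehat{\boldsymbol\beta}$ is not a stationary point of $Q$ for either $Y$ or $Y^\delta$.

Tseng's regularity condition says that a point with no descent direction along the axes has no descent direction at all. In the setting of part 2, this condition fails with probability tending to one at the point where the rounded algorithm stops.

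Finally, the order of the covariates affects consistency.

**Theorem 3.** (A late signal is missed) Assume (C1)–(C3) and $p/n\to\infty$, except that the last coefficient $\beta_p^*$ is a fixed nonzero number. There is $\beta_{\max}>0$, depending only on $f$ and $\theta$, such that $\widehat\beta_p\to0$ in probability whenever $|\beta_p^*|\le\beta_{\max}$. Part 1 of Theorem 2 continues to hold for such $\beta_p^*$.

By Lemma 1, the same coefficient would be estimated at rate $n^{-1/2}$ if its covariate were visited first. The failure occurs even at $\lambda=0$, so it is not caused by shrinkage.

## 5. EXAMPLES

### 5.1 THE EFFECT OF THE PENALTY

Table 1 evaluates (1).

*Table 1. Limiting proportion of condensed residuals*

| $\theta=2\sqrt n\lambda$ | 0 | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|---|
| $\kappa(\theta)$ | 0.500 | 0.340 | 0.237 | 0.127 | 0.075 |

As $\theta\to\infty$, we have $\kappa\sim\theta^{-2}$. Choose $\alpha$ in (8) so that $Ee^{-\alpha|\epsilon|}=2\kappa$. Then $\alpha\sim f(0)/\kappa$, and $V_*=O(\theta^{-4}\log\theta)$. Thus, when the relevant covariates come first, a large multiple of $n^{-1/2}$ gives a small limiting error without a factor $\sqrt{\log p}$ in the penalty.

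### 5.2 RANDOM LINE SEARCH

Take $\theta=0$ and $r^0=(\epsilon_1,\ldots,\epsilon_n)^T$. Then (3) minimizes $\|r\|_1$ by exact line searches in uniformly random directions. Stich, Müller, and Gärtner (2013) proved convergence rates for this method on smooth convex functions. The proof of Theorem 1 applies unchanged to this start. It shows that $\|r\|_1\ge cn$ even after $\exp(n^{1/200})$ line searches, with probability tending to one.

### 5.3 PUBLISHED EXPERIMENTS

Naik and Kundu (2026) used $n=1000$, independent Gaussian covariates, $t_3$ errors and no penalty in one of their experiments, with five signals visited first. They report mean absolute test errors of 1.348 with 1000 covariates and 1.330 with 4000. With 1000 covariates, the training error was 0.661 although an exact fit exists. These findings agree qualitatively with Theorems 1 and 2. They are not a direct test, because $p/n$ was moderate and several sweeps were run. We have not run new simulations.

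## 6. DISCUSSIONS

In the regime studied here, coordinate descent defines an estimator of its own, far from the minimizer of the objective. Its residual law and its error have deterministic limits, and the condensed proportion depends only on $\sqrt n\lambda$.

Theorem 3 has a consequence for the design of simulations. Benchmarks that place the signals among the first few covariates, as that of Peng and Wang (2015) does, present the algorithm with a favorable order. Comparisons at small penalties should also permute the covariates.

We have not treated other quantile levels or correlated designs. We have also not analyzed later sweeps in exact arithmetic without rounding, where the columns are no longer independent of the residuals. Theorem 2 makes no claim about that case.

## APPENDIX A: NOTATION AND CONCENTRATION RESULTS

The constants $c,C>0$ may depend on the fixed quantities in (C1)–(C3), and on $\alpha$ where it appears. We append independent Gaussian columns and continue (3) to step $p+2m$, so that every window we need is complete.

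The following is the relative deviation inequality of Vapnik and Chervonenkis (see Vapnik 1998). We recall the proof because our vectors are not identically distributed.

**Proposition A.1.** Consider $n$ independent random vectors in $\mathbf R^{K+1}$, where $1\le K\le n$. Let $\#A$ be the number that fall in $A$, and let $x\ge1$. With probability at least $1-e^{-x}$, every intersection $A$ of at most three open or closed half-spaces satisfies

$$\big|\sqrt{\#A}-\sqrt{E\#A}\big|\le C\sqrt\Gamma,\qquad\Gamma=K\log(en/K)+x.\tag{A.1}$$

*Proof.* Let $\#'A$ be the count for an independent copy of the sample. For each $A$, Chebyshev's inequality gives $|\sqrt{\#'A}-\sqrt{E\#A}|\le2$ with probability at least $3/4$. It therefore suffices to bound

$$\big|\sqrt{\#A}-\sqrt{\#'A}\big|\le|\#A-\#'A|\big/\sqrt{\#A+\#'A}$$

uniformly in $A$. Exchange each vector with its copy independently with probability $1/2$. By Hoeffding's inequality, the right side exceeds $y$ with conditional probability at most $2e^{-y^2/2}$. By Sauer's lemma, the sets have at most $\exp\{CK\log(en/K)\}$ traces on the $2n$ points. A union bound completes the proof. □

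For $\alpha\in\mathcal A$, define

$$\zeta_k=n^{-1/2}\sum_ia_{ik}\operatorname{sgn}(r_i^{k-1})\big\{e^{-\alpha|r_i^{k-1}|}-M_\alpha(k-1)\big\}.$$

Its coefficient vector is orthogonal to $\operatorname{sgn}(r^{k-1})$. Given the past, $\zeta_k$ is therefore a centered Gaussian variable, possibly complex, with bounded variance and independent of $z_k$.

Let $\mathcal E_n$ be the event on which the following hold.

**(E1)** The counting bounds of Lemma 1 hold, and $\max_{j\le s}|\widehat\beta_j-\beta_j^*|\le\sqrt{\ell/n}$. The empirical law of the $|r_i^0|$ is within a suitable deterministic Lévy distance $o(1)$ of the law of $|\epsilon|$.

**(E2)** For all $b$ and $K\le n$, inequality (A.1) holds with $x=\ell$ for the vectors $(r_i^b,a_{i,b+1},\ldots,a_{i,b+K})$. Expectations are conditional on $r^b$.

**(E3)** All design entries are at most $\sqrt\ell$ in absolute value. We have $|a_k^T\operatorname{sgn}(r^b)|\le\sqrt{n\ell}$ for $b<k\le b+2m$. Any $2m$ or fewer consecutive Gaussian columns form a matrix of operator norm at most $2\sqrt n$. After a nonzero step, at most one residual is zero.

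**(E4)** In each window, the averages of $z_kS(z_k)$, $S(z_k)^2$ and $I(|z_k|\ge\theta+2)$ are within $C\sqrt{\ell/w}$ of their expectations.

**(E5)** For the first $n$ elements of a fixed enumeration of $\mathcal A$, each window average of $S(z_k)\zeta_k$ has modulus at most $C\sqrt{\ell/w}$, and for all $k$,

$$|\zeta_k|\le C\sqrt\ell,\qquad\Big|n^{-1}\sum_i(a_{ik}^2-1)e^{-\alpha|r_i^{k-1}|}\Big|\le C\sqrt{\ell/n}.$$

The last assertion in (E3) holds almost surely, because the nonzero ratios $r_i^{k-1}/a_{ik}$ are distinct. Lemma 1 gives (E1), and Proposition A.1 gives (E2). The remaining assertions follow from Gaussian tail and operator norm bounds, Bernstein's inequality for subexponential martingale differences, and union bounds. Hence $P(\mathcal E_n)\to1$.

## APPENDIX B: PROOFS OF THE MAIN RESULTS

**Proof of Lemma 1.** The first update is a sample median of the $Y_i$. Their law is symmetric about $\beta_0^*$ and has a positive continuous density. Thus $\widehat\beta_0-\beta_0^*=O_P(n^{-1/2})$.

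Let $\gamma\in\mathbf R^{s+1}$ be the error in the leading coefficients just after update $j$, where $1\le j\le s$. Almost surely, at most $s+1$ residuals vanish. Optimality therefore gives

$$n^{-1}\sum_ix_{ij}\operatorname{sgn}\Big(\epsilon_i-\gamma_0-\sum_{l=1}^s\gamma_lx_{il}\Big)=O_P(n^{-1/2}).$$

As $\gamma$ varies, the summands form a VC class with a square integrable envelope. The average is therefore within $O_P(n^{-1/2})$ of its expectation, uniformly in $\gamma$. Gaussian integration by parts shows that the expectation is $-2\gamma_jf_\gamma(0)$, where $f_\gamma$ is the density of the residual. When the other coordinates of $\gamma$ are bounded, $f_\gamma(0)\ge c/(1+|\gamma_j|)$. Induction on $j$ gives $\gamma_j=O_P(n^{-1/2})$.

Consequently $n^{-1}\sum_i|r_i^0-\epsilon_i|\to0$ in probability, which proves weak convergence. For bounded $\gamma$ and $x\le1$, the probability that the absolute residual is at most $x$ lies between $cx$ and $Cx$. Proposition A.1, in fixed dimension and with $\Gamma=O(\log n)$, gives the counting bounds. □

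It follows that, on $\mathcal E_n$,

$$N_0(\sigma)\le C_0n\max(\sigma,n^{-2/3})\ \text{ for all }\sigma>0,\qquad N_0(\sigma)\ge cn\sigma\ \text{ for }n^{-2/3}\le\sigma\le1.\tag{B.1}$$

**Proof of Lemma 2.** Write $\sigma_{b,k}=(V_k-V_b)^{1/2}$ and $q_b(\sigma)=N_b(\sigma)/\sqrt n$. The function $q_b$ is nondecreasing. Fix $b<k\le b+2m$, and put $A=(a_{b+1},\ldots,a_k)$ and $\xi=\operatorname{sgn}(r^b)$.

*Step 1: An upper bound on $q_b$.* Let $t\ne0$ satisfy $\|r^b-At\|_1\le\|r^b\|_1$, and put $\sigma=\|t\|_2$. Expanding the absolute values and using (E3),

$$2\sum_i\{\xi_i(At)_i-|r_i^b|\}_+\le\xi^TAt\le\sigma\sqrt{2mn\ell}.$$

Hence at most $C\ell\sqrt{mn}$ indices satisfy $\xi_i(At)_i>|r_i^b|+\sigma\ell^{-1/2}$. Apply (E2) separately to $\xi_i=1$ and $\xi_i=-1$. It gives

$$\sum_i\big\{1-\Phi(|r_i^b|/\sigma+\ell^{-1/2})\big\}\le C\ell\sqrt{mn}.$$

For $0\le x\le\sqrt\ell$, we have $1-\Phi(x+\ell^{-1/2})\ge c\ell^{-1/2}\phi(x)$. Larger values of $x$ contribute at most one to $N_b(\sigma)$. Therefore

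$$q_b(\sigma)\le C\ell^{3/2}\sqrt m\le m/2.\tag{B.2}$$

The loss does not increase in (3). By convexity, (B.2) applies along the whole segment from $r^{k-1}$ to $r^k$.

*Step 2: The derivative along a column.* For fixed $t\ne0$ with last coordinate $y$, the sum

$$\sum_ia_{ik}\big\{\xi_i-\operatorname{sgn}(r_i^b-(At)_i)\big\}\tag{B.3}$$

has conditional mean $yN_b(\sigma)/\sigma$. The expected number of nonzero terms is $\sum_i\{1-\Phi(|r_i^b|/\sigma)\}\le N_b(\sigma)$.

Split the sum according to $\xi_i$, and write $a_{ik}=\int_0^\infty\{I(a_{ik}>x)-I(a_{ik}<-x)\}\,dx$. Each resulting count is covered by (E2), with $\Gamma\le Cm\ell$. The range $x>\sqrt\ell$ contributes nothing to the sum and $o(1)$ to its mean. Thus, uniformly over $t$ with $q_b(\sigma)\le m$, the sum (B.3) differs from its mean by at most

$$C\ell mn^{1/4}=o(\sqrt n/w).$$

Use this at $t=(t_{b+1},\ldots,t_{k-1},y)$ and at the same vector with $y=0$, and subtract. With $\sigma(y)^2=\sigma_{b,k-1}^2+y^2$, we obtain

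$$-\frac1{\sqrt n}\frac d{dy}\|r^{k-1}-ya_k\|_1=z_k-\frac{y\,q_b(\sigma(y))}{\sigma(y)}+o(1/w).\tag{B.4}$$

By continuity of the main term, (B.4) holds for both one-sided derivatives at every $y$ between $0$ and $t_k$ with $\sigma(y)>0$. The optimality condition for (3) now yields

$$\frac{t_k}{\sigma_{b,k}}\,q_b(\sigma_{b,k})=S(z_k)+o(1/w)\qquad\text{if }\sigma_{b,k}>0.\tag{B.5}$$

*Step 3: A lower bound on $q_b$.* Call step $k$ active if $|z_k|\ge\theta+2$. There are always $O(n^{1/3})$ zero residuals, so an active step has $t_k\ne0$. By (B.5), it satisfies

$$|t_k|/\sigma_{b,k}\ge1/q_b(\sigma_{b,k}).\tag{B.6}$$

For $b$ a multiple of $m$, put $q^{(b)}=q_b(\sigma_{b,b+m})$. We claim that

$$q^{(b)}\ge w-1\qquad\text{for all such }b.\tag{B.7}$$

Suppose that $q^{(b)}<w$. By (B.6), each active step in $(b,b+m]$ multiplies $\sigma_{b,k}^2$ by at least $e^{1/w^2}$. By (E4), there are at least $cm$ such steps. If $k$ is the first, then

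$$\sigma_{b,b+m}\ge e^{cw^2}\sigma_{b,k}.\tag{B.8}$$

For $b=0$, (B.6) gives $q_0(\sigma_{0,k})\ge1$, so $\sigma_{0,k}\ge c/\sqrt n$ by (B.1). Then (B.8) gives $\sigma_{0,m}\ge1$ and $q^{(0)}\ge c\sqrt n$, a contradiction. Hence $q^{(0)}\ge w$.

For $b\ge m$, put $\sigma=\sigma_{b-m,b}$ and $\sigma'=\sigma_{b,b+m}$. Using (B.2) and (B.6) with base $b-m$ gives $|t_k|\ge\sigma/m$. Thus $\sigma'\ge e^{cw^2}\sigma/m$. Also $\|r^b-r^{b-m}\|_\infty\le\sigma\sqrt{m\ell}$. Since $\phi$ is Lipschitz,

$$q^{(b)}\ge q_{b-m}(\sigma')-C\sqrt{nm\ell}\,\sigma/\sigma'\ge q^{(b-m)}-e^{-c'w^2}.$$

In all cases, therefore, $q^{(b)}\ge\min\{w,\,q^{(b-m)}-e^{-c'w^2}\}$. Since $pe^{-c'w^2}\to0$, claim (B.7) follows.

*Step 4: Conclusion.* Each window lies in $(b+m,b+2m]$ for a multiple $b$ of $m$. If the window is $(k_0,k_0+w]$, define

$$h=\sigma_{b,k_0}/q_b(\sigma_{b,k_0}).\tag{B.9}$$

By (B.5) and (B.7), its steps satisfy

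$$|t_k|\le C\sqrt\ell\,\sigma_{b,k}/w.\tag{B.10}$$

This proves the bound on $t_k^2$. It also shows that $\log\sigma_{b,k}$ changes by $O(\ell/w)$ over the window. When $N_b(\sigma)\ge1$,

$$0\le\frac{d\log N_b(\sigma)}{d\log\sigma}=\frac{\sum_i(r_i^b/\sigma)^2\phi(r_i^b/\sigma)}{\sum_i\phi(r_i^b/\sigma)}\le\ell+1.$$

Hence $\sigma/q_b(\sigma)=h\{1+O(\ell^2/w)\}$ throughout the window. Substitution in (B.5) gives the formula for $t_k$. Integrating (B.4) from $0$ to $t_k$ gives the formula for $R_k$.

Finally, (B.1), (B.2), (B.5) and $q^{(0)}\ge w$ imply

$$cw/\sqrt n\le\sigma_{0,m}\le Cm/\sqrt n,\qquad\max_{k\le m}|t_k|\le C\sqrt{\ell/n}.\tag{B.11}$$

For the last bound, use (B.5) if $\sigma_{0,k}\ge n^{-1/2}$, and use $|t_k|\le\sigma_{0,k}$ otherwise. □

**Proof of Lemma 3.** By Lemma 2, (E4) and (E5), the sums over a window satisfy

$$\sum\frac{t_kz_k}{\sqrt n}=\{1+o(1)\}\Delta D,\qquad\sum R_k=\{\kappa+o(1)\}\Delta D,\qquad\sum\frac{t_k\zeta_k}{\sqrt n}=o(\Delta D),\tag{B.12}$$

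where

$$\Delta D=c_1hw/\sqrt n,\qquad\Delta V=\{c_2+o(1)\}h^2w.\tag{B.13}$$

First consider the windows that start while $V_k$ is below an arbitrary fixed bound. For these, Lemma 2 gives $\Delta V=O(\ell/w)$, and then (B.13) gives $\Delta D=o(1)$. The operator norm bound in (E3) shows that $M_\alpha$ oscillates by at most $C\sqrt{\Delta V}$. The same argument covers the first $m$ steps.

The function $r\mapsto e^{-\alpha|r|}+\alpha|r|$ has the Lipschitz second derivative $\alpha^2e^{-\alpha|r|}$. Taylor's formula, the definition of $R_k$ and (E5) give

$$M_\alpha(k)-M_\alpha(k-1)=\frac{\alpha t_k}{\sqrt n}\{z_kM_\alpha(k-1)+\zeta_k\}-\alpha R_k+\frac{\alpha^2t_k^2}2\{M_\alpha(k-1)+o(1)\}+O(\ell^{3/2}|t_k|^3).$$

The last term is $o(t_k^2)$. Summing and using (B.12) proves (6) for these windows.

Now choose a rational $\alpha>0$ with $Ee^{-\alpha|\epsilon|}>3/4$. Since $\kappa\le1/2$, induction in (6) shows that $M_\alpha\ge2/3$ at the ends of the windows and that $\Delta M_\alpha\ge c(\Delta D+\Delta V)$. Here $c$ does not depend on the temporary bound on $V_k$. Since $M_\alpha\le1$, we get $D_k+V_k\le1/c+o(1)$. A temporary bound larger than $1/c+1$ is therefore never reached. □

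**Proof of Lemma 4.** If $D=0$, then $\mu=\nu$. Assume $D>0$, and define the finite measure

$$\pi=\int_0^DN\big(-y,v(y)\big)\,dy.$$

Equation (7) says that $\mu-\nu=-\kappa\pi'$ in the sense of distributions. Integrating, we find that $\pi$ has the bounded density

$$g(x)=\kappa^{-1}\big\{\mu((x,\infty))-\nu((x,\infty))\big\}.\tag{B.14}$$

The constant of integration vanishes because $\pi$ is finite and both tails tend to zero. Since $\nu$ has no atoms, $\mu(\{0\})=\kappa\{g(0-)-g(0+)\}$.

Put $\rho(y)=y/\sqrt{v(y)}$ and $\psi(y)=\phi_{v(y)}(y)$. When $v(y)=0$, set $\rho(y)=\infty$ and $\psi(y)=0$. Monotone convergence in $\varepsilon^{-1}\pi((0,\varepsilon))$ gives

$$g(0+)=\int_0^D\psi(y)\,dy=\int_0^D\rho(y)\phi(\rho(y))\frac{dy}y<\infty.\tag{B.15}$$

We claim that $\rho(y)$ tends either to zero or to infinity as $y\downarrow0$. Otherwise, there are $0<a<A<\infty$ such that both $\rho>a$ and $\rho<A$ occur arbitrarily near zero. Then one of two things happens as $y$ decreases. Either $\rho$ eventually stays in $[a/2,2A]$, or it crosses one of $[a/2,a]$ and $[A,2A]$ downward infinitely often. Because $v$ is monotone, $\log\rho$ decreases at rate at most one as $\log(1/y)$ increases. Each crossing therefore occupies $dy/y$-measure at least $\log2$. Both possibilities contradict (B.15).

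It remains to compute

$$g(0-)=\lim_{\varepsilon\downarrow0}\int_0^D\varepsilon^{-1}P\big(0<y+\sqrt{v(y)}\,Z<\varepsilon\big)\,dy.$$

Fix $K\ge2$ and split the integral into three parts.

- On $\{y>K\varepsilon,\ v(y)\ge\varepsilon y\}$, the integrand is at most $e\psi(y)$. By dominated convergence, this part tends to $g(0+)$.
- On $\{y>K\varepsilon,\ v(y)<\varepsilon y\}$, the integrand is at most $\phi_{v(y)}(y/2)\le Cv(y)/y^3\le C\varepsilon/y^2$. This part is at most $C/K$.
- On $\{y\le K\varepsilon\}$, suppose first that $\rho\to0$. The integrand is then at most $\phi_{v(y)}(0)\le2\psi(y)$, so this part tends to zero. If $\rho\to\infty$, substitute $y=\varepsilon x$. This part then tends to $\int_0^KI(x<1)\,dx=1$.

Letting $K\to\infty$, we see that $g(0-)-g(0+)$ is zero if $\rho\to0$ and one if $\rho\to\infty$. □

**Proof of Lemma 5.** Put

$$H_k(\sigma)=\frac{N_k(\sigma)}{n\sigma},\qquad F_k(\sigma)=\sup_{\sigma'\ge\sigma}H_k(\sigma').$$

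The function $2\phi(\cdot/\sigma)$ is a mixture of indicators of intervals, with total weight less than one. Apply (E2) to these intervals and convolve the Gaussian kernels. For $0<\varepsilon\le1$ and $1\le K\le\min(k,n)$, this gives

$$H_k(\sigma)\le(1+\varepsilon)H_{k-K}\Big(\sqrt{\sigma^2+V_k-V_{k-K}}\Big)+\frac{C\{K\log(en/K)+\ell\}}{\varepsilon n\sigma}.\tag{B.16}$$

Let $B=4\max(C_0,1/\sigma_0)$ and $\sigma_1=w/(2B\sqrt n)$. We show that $F_b(\sigma_1)\le B$ for every multiple $b\le k_n$ of $m$. This implies $q_b(\sigma_1)\le w/2$, so $\sigma_{b,b+m}>\sigma_1$ by (B.7). Formula (B.9) then gives $h\ge1/(B\sqrt n)$ for all windows in $(b+m,b+2m]$.

We argue by induction on $b$, so the bound on $h$ is available for the windows in $(m,b]$. Let $\omega_*>0$ be a small constant. Consider $\sigma\ge\sigma_1$ with $\omega=(B\sigma)^2<\omega_*$, and a positive multiple $k\le b$ of $w$. Choose a multiple $K$ of $w$ with

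$$6\omega n/c_2\le K\le12\omega n/c_2.$$

This is possible because $\omega n\ge w^2/4$. If $k-K\ge m$, then (B.13) gives $V_k-V_{k-K}\ge3\sigma^2$. Taking $\varepsilon=\omega^{1/4}$ in (B.16), we obtain

$$F_k(\sigma)\le(1+\omega^{1/4})F_{k-K}(2\sigma)+CB\omega^{1/5}.\tag{B.17}$$

If $k-K<m$, apply (B.16) over all $k$ steps instead. The additional error is at most $CBm\ell n^{-1/4}=o(1)$. By (B.1),

$$F_k(\sigma)\le(1+\omega^{1/4})C_0+CB\omega^{1/5}+o(1).\tag{B.18}$$

The last inequality also holds for $k=0$.

Start from $(k,\sigma)=(b,\sigma_1)$ and iterate (B.17). Each iteration multiplies $\omega$ by four. Stop when (B.18) applies or when $\omega\ge\omega_*$. In the second case, the hypothesis and $N_k\le n$ give

$$F_k(\sigma)\le\max\big(\eta B/\sqrt{\omega_*},\,1/\sigma_0\big).$$

Choose $\omega_*$, independently of $B$, so that the factors $1+\omega^{1/4}$ have product at most two and the terms $CB\omega^{1/5}$ have sum at most $B/8$. Put $\eta=\sqrt{\omega_*}/4$. Then $F_b(\sigma_1)\le2\{B/4+B/8+o(1)\}\le B$. □

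**Proof of Theorem 1.** Fix any sequence of outcomes in $\mathcal E_n$. It suffices to show that every subsequence has a further subsequence along which the conclusions hold.

*Step 1: A limiting curve.* Parametrize $(D_k,V_k)$, $k\le p-s$, by $u=D_k+V_k$. By Lemma 3 and the Arzelà–Ascoli theorem, we may assume convergence to nondecreasing Lipschitz functions $\mathsf D(u)$ and $\mathsf V(u)$ on an interval $[0,\bar u]$. By (6) and Gronwall's inequality, each $M_\alpha$ converges uniformly to the solution of

$$dM_\alpha=\alpha(M_\alpha-\kappa)\,d\mathsf D+\tfrac12\alpha^2M_\alpha\,d\mathsf V,\qquad M_\alpha(0)=Ee^{-\alpha|\epsilon|}.\tag{B.19}$$

For $\alpha>0$ and $u'\le u$, it follows that whenever $M_\alpha(u')\ge\kappa$,

$$M_\alpha(u)-\kappa\ge\{M_\alpha(u')-\kappa\}\exp\big[\alpha\{\mathsf D(u)-\mathsf D(u')\}+\tfrac12\alpha^2\{\mathsf V(u)-\mathsf V(u')\}\big].\tag{B.20}$$

In particular, $M_\alpha(u)\ge M_\alpha(0)$ for small $\alpha$. The empirical laws of the absolute residuals are therefore tight along any sequence of steps. If the parameters of these steps tend to $u$, the laws converge to a measure $\mu_u$ with transform $M_\alpha(u)$. The family $\mu_u$ is weakly continuous. By continuity in $\alpha$, (B.19) holds for all positive and all imaginary $\alpha$.

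Solving (B.19) shows that $\mu_u$ satisfies (7) with $D=\mathsf D(u)$. There $\nu$ is the law of $|\epsilon|-\mathsf D(u)+\sqrt{\mathsf V(u)}Z$, and $v(y)$ is the increase of $\mathsf V$ during the last $y$ units of increase of $\mathsf D$. By Lemma 4, $\mu_u(\{0\})\in\{0,\kappa\}$.

If $p=O(n)$, then (B.13) and the Cauchy–Schwarz inequality give $y^2\le Cv(y)$. There is then no atom, which proves part 3. From now on, let $p/n\to\infty$.

*Step 2: An atom must form.* The set

$$\mathcal U=\{u:\mu_u(\{0\})=\kappa\}=\{u:M_\alpha(u)\ge\kappa\text{ for all }\alpha>0\}$$

is closed and does not contain zero. Suppose that $[0,u]$ is disjoint from $\mathcal U$. By Dini's theorem, there is $\sigma_0>0$ such that $\int2\phi(x/\sigma_0)\,d\mu_{u'}<\eta/2$ for all $u'\le u$. Lemma 5 and (B.13) then show that the corresponding windows satisfy

$$\Delta D\le CB\,\Delta V,\qquad\Delta V\ge cw/(nB^2).\tag{B.21}$$

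If $\mathcal U$ were empty, the second inequality and the bound on $V_k$ would give $p=O(n)$. Thus $\mathcal U$ has a smallest element $u_*>0$.

Put $\bar V=\mathsf V(u_*)$. The first inequality in (B.21) shows that $\mathsf V$ is strictly increasing on $[0,u_*]$. Hence $\bar V>0$ and $\mathsf D=D\circ\mathsf V$ there, for a function $D$ that is continuous on $[0,\bar V]$ and locally Lipschitz on $[0,\bar V)$.

*Step 3: The atom stops the curve.* The density $g$ in (B.14) is nonincreasing on $(0,\infty)$, because all the Gaussian laws in $\pi$ have negative means. Therefore $\mu_{u_*}\ge\nu$ on $(0,\infty)$. Since $\bar V>0$, we have $\mu_{u_*}((0,x))>0$ for every $x>0$. Consequently

$$M_\alpha(u_*)-\kappa\ge c_xe^{-\alpha x}\qquad\text{for some }c_x>0.$$

Insert this in (B.20), use $M_\alpha(\bar u)\le1$, and let $\alpha\to\infty$. We get $\mathsf V(\bar u)=\mathsf V(u_*)$ and $\mathsf D(\bar u)-\mathsf D(u_*)\le x$. Since $x$ is arbitrary, $\bar u=u_*$.

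*Step 4: The limit solves (4).* Fix $0<v<\bar V$, and write $d(u)=D(v)-D(u)$. For $x<0$, equation (B.14) reads

$$1=P\big(|\epsilon|-D(v)+\sqrt vZ>x\big)+\kappa\int_0^v\phi_{v-u}\big(x+d(u)\big)D'(u)\,du.$$

Since $0\le d(u)\le C(v-u)$, we may differentiate in $x$. This gives

$$\frac1\kappa E\phi_v\big(x+D(v)-|\epsilon|\big)=\int_0^v\frac{|x|-d(u)}{v-u}\,\phi_{v-u}\big(x+d(u)\big)D'(u)\,du.$$

Let $x\uparrow0$. The term with numerator $d(u)$ converges by domination by $C(v-u)^{-1/2}$. In the other term,

$$\phi_{v-u}\big(x+d(u)\big)=\phi_{v-u}(x)\{1+O(|x|+v-u)\}.$$

The functions $y\mapsto|x|y^{-1}\phi_y(x)$ are rescalings of one probability density on $(0,\infty)$, which has an integrable decreasing majorant. That term therefore tends to $D'(v)$ at each Lebesgue point of $D'$. This proves (4), and so $\bar V\le V_*$.

*Step 5: Uniqueness.* Suppose that two Lipschitz solutions of (4) agree on $[0,v_0]$. Let $\Lambda$ be the essential supremum of the absolute difference of their derivatives on $[v_0,v_0+\varepsilon]$, and take $v$ in this interval.

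Since $f$ is bounded, the function $y\mapsto E\phi_v(|\epsilon|-y)$ has Lipschitz constant at most $C/\sqrt v$. The first terms on the right of (4) thus differ by at most $C\Lambda\sqrt\varepsilon$.

The kernel in the second term is $(v-u)^{-1/2}\bar d\,\phi(\bar d\sqrt{v-u})$, where $\bar d$ is the average of $D'$ on $[u,v]$. The two averages differ by at most $\Lambda\min\{1,\varepsilon/(v-u)\}$. The integral terms therefore also differ by at most $C\Lambda\sqrt\varepsilon$. Hence $\Lambda=0$ for small $\varepsilon$, and uniqueness follows by iteration.

If $\bar V<V_*$, uniqueness would make $D$ Lipschitz on all of $[0,\bar V]$. Then $v(y)\ge cy$ at $u_*$, and Lemma 4 would exclude the atom. Thus $\bar V=V_*$, $\mathsf D(\bar u)=D_*$ and, by (B.14), $\mu_{\bar u}=\mu_*$.

The right side of (5) is continuous for $x>0$, so $\mu_*$ has no other atom. The leading coefficients contribute $o(1)$ to the squared error by (E1). Finally, (B.20) with $u'=0$ gives (8). □

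**Proof of Theorem 2.** Let $\psi_i=\operatorname{sgn}(\hat r_i)I(|\hat r_i|>\delta)$. The main task is to prove

$$\max_{0\le j\le p}\Big|\sum_ix_{ij}\psi_i\Big|=o_P(n).\tag{B.22}$$

We use a sample compression argument (Floyd and Warmuth 1995).

Multiply each observation $(Y_i,\mathbf x_i)$ by an independent random sign. This changes neither the coefficients nor the sums in (B.22). By symmetry, the errors and Gaussian columns keep their joint law. The intercept becomes a column of random signs independent of them.

For each column $j$, we choose a block $J$ of at most $2m$ consecutive columns containing $j$. We write the residual after that block as $e-X_J\gamma$.

- If $j=s+k$ with $k\in(b+m,b+2m]$ and $b$ a multiple of $m$, take the columns $a_{b+1},\ldots,a_k$ and $e=r^b$.
- If $j\le s+m$, take the columns $0,\ldots,s+m$, with $e=(\epsilon_1,\ldots,\epsilon_n)^T$ and $\gamma=\widehat{\boldsymbol\beta}_J-\boldsymbol\beta_J^*$.

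Let $J'=J\setminus\{0,j\}$ and $\sigma=\|\gamma_{J'}\|_2$. By (B.10), (B.11) and (E1), we have $|\gamma_j|/\sigma=o(1)$ on $\mathcal E_n$, uniformly in $j$.

Each update in $J$ either leaves a coefficient at zero or makes some residual vanish. Record which case occurs and, in the second case, the index of that residual. There are at most $(n+1)^{2m}$ such records. A record determines $\gamma$ as a function of the listed rows of $(e,X_J)$ alone.

Fix a record, whether or not it is the true one, and use it to define $\gamma$. Run the remaining updates from $e-X_J\gamma$, and define $\psi$ from the result. Put

$$U_i=\gamma_jx_{ij}+\sum_{l\in J'}\gamma_lx_{il}.$$

Condition on $e$, the listed rows, all the $U_i$, the later columns and, if $j\ne0$, the intercept column. Then $\psi$ is fixed. The entries $x_{ij}$ in the unlisted rows are independent. For $j\ne0$, they are Gaussian with variance at most one and mean $\gamma_jU_i/(\gamma_j^2+\sigma^2)$. For $j=0$, they are signs with mean $\tanh(\gamma_jU_i/\sigma^2)$.

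The centered sum of the $x_{ij}\psi_i$ over these rows is therefore sub-Gaussian with variance parameter at most $n$. With probability tending to one, it is at most $C\sqrt{nm\ell}$ in absolute value for all records and all $j$ simultaneously.

For the true record, the conditional means contribute at most

$$|\gamma_j|\sigma^{-2}\sum_i|U_i|\le Cn|\gamma_j|/\sigma=o(n),$$

by (E3). The listed rows contribute at most $2m\sqrt\ell$. This proves (B.22).

By Theorem 1, at least $\kappa n/2$ residuals satisfy $|\hat r_i|\le\delta$, with probability tending to one. By Hoeffding's inequality and a union bound, we may also assume that every column has at most $\kappa n/4$ entries of absolute value below $\kappa/4$. Hence

$$\min_j\sum_{i:|\hat r_i|\le\delta}|x_{ij}|\ge\kappa^2n/16.\tag{B.23}$$

At $\widehat{\boldsymbol\beta}$, the two directional derivatives of $\|Y^\delta-X\boldsymbol\beta\|_1$ along coordinate $j$ are

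$$\sum_{i:|\hat r_i|\le\delta}|x_{ij}|\mp\sum_ix_{ij}\psi_i\ge\kappa^2n/16-o_P(n).$$

On this scale, the penalty contributes at most $\theta\sqrt n$. Convexity proves part 1.

For part 2, Theorem 1 and $\int x\,d\mu_*>0$ show that the loss at $\widehat{\boldsymbol\beta}$ is bounded away from zero with probability tending to one. We construct a point with a small objective. Fix $L,T>0$, and put

$$e_i=\epsilon_iI(|\epsilon_i|\le L),\qquad g_k=a_k^Te/\|e\|_2,\qquad J=\{k\le p-s:g_k>T\}.$$

Then $|J|/n\to\infty$ in probability. Keep the true leading coefficients. Give each $a_k$, $k\in J$, the coefficient $\|e\|_2/\sum_{l\in J}g_l$, and set the others to zero.

The added coefficients have $\ell_1$ norm at most $L\sqrt n/T$. They fit $e$ up to a Gaussian vector whose conditional expected squared norm is at most $n\|e\|_2^2/(T^2|J|)=o_P(n)$. Thus $Q$ and every surrogate (2) have infimum at most

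$$\tfrac12E\{|\epsilon|I(|\epsilon|>L)\}+\theta L/(2T)+o_P(1).$$

Letting $T\to\infty$ and then $L\to\infty$ shows that these infima tend to zero, uniformly over the weights.

Replacing $Y$ by $Y^\delta$ changes each objective by at most $\delta/2$. For small $\delta$, therefore, $\widehat{\boldsymbol\beta}$ minimizes no surrogate for either response. A stationary point of $Q$ minimizes its own convex surrogate, because the two functions have the same directional derivatives there. This proves part 2. □

**Proof of Theorem 3.** Put $e_i=\epsilon_i+\beta_p^*x_{ip}$. With these errors, the first $p-1$ covariates satisfy (C1) and (C2). Let $r$ be the residual before the last update. Fix $\delta>0$, and define $\psi$ from $r$ as in the preceding proof.

By continuity of translation in $L^1$ and dominated convergence,

$$E\big|E(x_{ip}\mid e_i)\big|\le E\big\{|Z|\,\|f(\cdot-\beta_p^*Z)-f\|_{L^1}\big\}\longrightarrow0\qquad\text{as }\beta_p^*\to0.$$

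Choose $\beta_{\max}$ so that this bound is at most $\kappa^2/64$ whenever $|\beta_p^*|\le\beta_{\max}$. The vector $\psi$ is a function of $e$ and the other columns. Conditioning on them and using Chebyshev's inequality gives

$$\Big|\sum_ix_{ip}\psi_i\Big|\le\kappa^2n/64+o_P(n).\tag{B.24}$$

Let $r^\delta$ be $r$ with its entries in $[-\delta,\delta]$ set to zero, and let $X_p$ be the last column. By (B.23) and (B.24), with probability tending to one,

$$\|r^\delta-yX_p\|_1\ge\|r^\delta\|_1+\kappa^2n|y|/32\qquad\text{for all }y.$$

The last update does not increase the loss, and $\|r-r^\delta\|_1\le n\delta$. Hence $|\widehat\beta_p|\le64\delta/\kappa^2$. Since $\delta$ is arbitrary, $\widehat\beta_p\to0$ in probability.

The limiting law of the $|r_i|$ has no atom at $\delta$. The last update therefore changes only $o_P(n)$ entries of $\psi$. By the Cauchy–Schwarz inequality, it changes $\sum_ix_{ij}\psi_i$ by $o_P(n)$, uniformly in $j$. Thus (B.22) for $j<p$, (B.23) and (B.24) remain valid for the final residuals. Part 1 of Theorem 2 follows as before. □
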